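# A simpler approach for incremental approximation and hierarchical clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin, Nagarajan, Rajaraman, and Williamson proved that a $(\gamma,\delta)$-augmentation subroutine yields a $4\gamma\delta$-competitive incremental algorithm, and a better ratio with randomization. Through a further framework of bounded envelopes they reached their strongest bounds: $16$ and $4e$ for the incremental $k$-median problem, and $41.42$ and $20.06$ for the hierarchical one. We give a short, self-contained proof of the general theorem and of these bounds. The main new step turns a chain of solutions into one weight per facility and sorts the facilities by weight. The resulting cost bound is convex in $k$, so it suffices to compete with solutions that open $k$ facilities on average. The median bounds then need no envelopes, interpolation algorithms, or linear programs. For the hierarchical problem the proof gives $32$ and $16.57$.

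## 1 Introduction

**1.1 Incremental problems** A health authority has a list of possible clinic sites. It must publish the order in which it will use them before it knows how many clinics will be funded. Wherever the funding stops, it would like its patients to travel little more than they would under the best plan with the same number of clinics. This is the *incremental $k$-median problem* of Mettu and Plaxton [15]. An ordering is *$R$-competitive* if, for every $k$, its first $k$ sites cost at most $R$ times the $k$-median optimum. For a random ordering, the requirement applies to the expected cost at each $k$.

In Plaxton's *hierarchical* version [17], the districts served by the clinics must be nested too. Going from $k$ clinics to $k-1$ hands the whole district of the last clinic to a single earlier one.

Lin, Nagarajan, Rajaraman, and Williamson [14] treat such problems as a search for a chain in a poset of solutions. Their main result has two layers. The first is a general theorem that converts an augmentation subroutine into a competitive chain. The second carries that theorem over to Lagrangean relaxation and gives their best ratios for the two median problems.

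**1.2 Our contribution** We reprove both layers at full strength, as listed in Table 1. No outside result is assumed.

| Statement in [14] | Deterministic / randomized ratio there | Ratio here | Proved in |
|---|---|---|---|
| Augmentation (Theorem 2.1) | $4\gamma\delta$ / $\rho(\gamma)\delta$ | same | Theorem 2.1 |
| Nesting (Theorem 2.2) | $4\gamma\delta\alpha$ / $\rho(\gamma)\delta\alpha$ | same | Corollary 2.1 |
| Bounded envelopes (Theorem 4.1) | $4\gamma\delta$ / $\rho(\gamma)\delta$ | same | Corollary 2.2 |
| Incremental median (Theorem 5.1) | $16$ / $4e$ | same | Theorem 3.1 |
| Hierarchical median (Theorem 5.2) | $41.42$ / $20.06$ | $32$ / $16.57$ | Theorem 3.1 |

Table 1: Summary of results. Here $\rho(\gamma)=\min_{\beta>\gamma}\frac{\beta-1}{(1-\gamma/\beta)\ln\beta}$, so $\rho(1)=e$. The last two rows concern polynomial-time algorithms.

In the first layer we keep the doubling algorithm of [14] and its key inequality, and the gain is one of economy. We state the theorem for an arbitrary benchmark and treat the initialization as a stage with budget zero. One short analysis then serves where [14] analyzes three algorithms.

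In the second layer the argument changes. The proof in [14] uses:

- the envelope framework and two interpolation lemmas;
- two primal–dual pairs of linear programs;
- a $(2-1/n)$ bound imported from [12], whose slack pays for rescaling the dual lower bounds;
- a separate approximation algorithm to detect zero optima;
- for the hierarchical ratios, a further analysis outside the general theorem.

We use none of these. As facilities close along the chain, a client's distance grows, and we charge each increase to the facility the client is leaving. This gives an upper bound on cost that is a linear function of the set of closed facilities. Sorting minimizes that function for all cardinalities at once, and makes it convex in $k$. The rest is two applications of the triangle inequality, a greedy algorithm, and a bisection, all proved below.

**1.3 Related work** Doubling and its random shift appear in work on minimum latency by Blum et al. [3] and by Goemans and Kleinberg [11]. Chrobak, Kenyon, Noga, and Young [5], independently of [14], obtain ratios $8\alpha$ and $2e\alpha$ for incremental medians from any offline $\alpha$-approximation. Their reduction is short, but it needs $\alpha\le 2$ to reach $16$. Offline algorithms of about this quality are recent and involved. Cohen-Addad et al. [7] achieve $2+\epsilon$, and a 2026 preprint [16] achieves $1+2/e+\epsilon$. The latter leads to better constants than ours, at the price of settling the offline problem. We never need an offline algorithm that opens at most $k$ facilities. With no limit on running time, Chrobak and Hurand [4] achieve $2+4\sqrt2$ for incremental medians, and Dai [9] achieves $16$ for hierarchical medians.

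Several ingredients below are known, and we include their proofs so that no work is hidden. The incremental case of Lemma 3.2 comes from [13, 6, 14]. Its hierarchical case recovers Dai's constant. It remembers where each cluster was last sent, as Arutyunova and Röglin [2] do for the radius and diameter objectives. Lemma 3.3 is due to Jain, Mahdian, Markakis, Saberi, and Vazirani [12], and our proof is a compact form of the standard one (see also [7]). The bisection in Lemma 3.4 is that of Jain and Vazirani [13]. The use of Lagrangean solutions in place of solutions of every size goes back to Archer, Levin, and Williamson [1].

We have not seen the sorting step, Lemma 3.1, elsewhere. Its closest relative is the interpolation step of [14], which charges facilities between two nested solutions. It also resembles Edmonds' linearization of a submodular function along a chain [10], and the ranking of centers on a tree embedding by Cohen-Addad et al. [8].

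## 2 The general theorem for incremental optimization

We recall the framework (Section 2.1), prove the general theorem (Section 2.2), and deduce its two variants (Section 2.3).

**2.1 Problem definitions** Let $(U,\preceq)$ be a poset of solutions, with nonnegative, nondecreasing functions $\mathsf{ben}$ and $\mathsf{cost}$ and an element $\emptyset$ of cost $0$. Let $B_{max}$ be the largest benefit, and let $\mathsf{opt}(p)$ be the least cost of a solution with benefit at least $p$. For a chain $\mathcal C$, let $\pi(\mathcal C,p)$ be its first member with benefit at least $p$.

A *benchmark* is a function $L:P\to[0,\infty)$, where the set of *targets* $P\subseteq(0,B_{max}]$ has a largest element. A possibly random chain $\mathcal C$ is *$R$-competitive against $L$* if
$$E[\mathsf{cost}(\pi(\mathcal C,p))]\le R\,L(p)\qquad\text{for all }p\in P.$$
The usual competitive ratio is the case $P=(0,B_{max}]$, $L=\mathsf{opt}$.

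**Definition 2.1.** *A $(\gamma,\delta)$-augmentation against $L$ takes $S\in U$ and $p\in P$. It returns a solution $A(S,p)\succeq S$ of benefit at least $p$ and a number $b(S,p)$ such that*
$$\mathsf{cost}(A(S,p))\le b(S,p)\le\gamma\,\mathsf{cost}(S)+\delta L(p).$$

The number $b$ is the $\mathsf{CostBound}$ of [14]. Unless it is specified, we take $b(S,p)=\mathsf{cost}(A(S,p))$.

**2.2 The generic algorithm** Suppose the positive values of $L$ are bounded away from zero, as they are when $P$ is finite. Scale the costs and $L$ so that the positive values of $\delta L$ are at least $1$.

---
**Algorithm 1**

1. Deterministic version: let $\beta=2\gamma$ and $X=1$. Randomized version: let $\beta$ attain $\rho(\gamma)$, and draw $X$ uniformly from $[0,1)$.
2. Set $S_{-1}=\emptyset$. Define budgets $t_0=0$ and $t_i=\beta^{X+i-1}$ for $i\ge1$.
3. For $i=0,1,\dots$, let $S_i=A(S_{i-1},p)$ for the largest target $p$ with $b(S_{i-1},p)\le t_i$. If no target qualifies, let $S_i=S_{i-1}$.
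4. Once $\mathsf{ben}(S_i)\ge\max P$, return $\mathcal C=(S_0,\dots,S_i)$.

---

As in [14], we treat $X$ as an exact real, and for infinite $P$ we assume that the largest target in Step 3 exists and can be found.

**Theorem 2.1.** *Given a $(\gamma,\delta)$-augmentation against $L$ with $\gamma\ge1$ and $\delta>0$, Algorithm 1 is $4\gamma\delta$-competitive against $L$ in its deterministic version and $\rho(\gamma)\delta$-competitive in its randomized version.*

*Proof.* Each $S_i$ costs at most $t_i$, so $\mathsf{cost}(S_{i-1})\le t_i/\beta$ for all $i\ge0$. Fix a target $p$ and put $\tau=\delta L(p)/(1-\gamma/\beta)$. At any stage with $t_i\ge\tau$,
$$b(S_{i-1},p)\le(\gamma/\beta)\,t_i+(1-\gamma/\beta)\,\tau\le t_i,$$
so $\mathsf{ben}(S_i)\ge p$. Thus the algorithm halts, and $\pi(\mathcal C,p)$ costs no more than the first budget $t\ge\tau$.

Either $\tau=0=t_0$ or $\tau>1$. In the latter case $t=\tau\beta^Y$, where $Y$ is the fractional part of $X-\log_\beta\tau$. For $\beta=2\gamma$ this gives $t\le\beta\tau=4\gamma\delta L(p)$. If $X$ is uniform then so is $Y$, and $E[t]=\tau(\beta-1)/\ln\beta=\rho(\gamma)\delta L(p)$. □

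With $L=\mathsf{opt}$ this is Theorem 2.1 of [14]. Algorithm 1 is then their IncApprox, with $S_0$ kept in the output. For fixed $\gamma$ and $\delta$, the number of stages is logarithmic in the scaled value of $L(\max P)$. For finite $P$, each stage makes at most $|P|$ calls to the subroutine.

**2.3 Nesting and bounded envelopes** The other two general theorems of [14] follow by changing the benchmark. Section 3 uses neither. In this subsection benefits are integers, and competitive ratios refer to the targets $1,\dots,B_{max}$.

A *$(\gamma,\delta)$-nesting* takes solutions $S,V$ with $\mathsf{ben}(S)<\mathsf{ben}(V)$. It returns $S'\succeq S$ with $\mathsf{ben}(S')\ge\mathsf{ben}(V)$ and $\mathsf{cost}(S')\le\gamma\,\mathsf{cost}(S)+\delta\,\mathsf{cost}(V)$.

**Corollary 2.1.** *A $(\gamma,\delta)$-nesting and an offline $\alpha$-approximation give competitive ratios $4\gamma\delta\alpha$ (deterministic) and $\rho(\gamma)\delta\alpha$ (randomized).*

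*Proof.* Let $V_p$ be the approximate solution for target $p$, and put $L(p)=\mathsf{cost}(V_p)$. Let $A(S,p)$ be $S$ if $\mathsf{ben}(S)\ge p$, and the nesting of $S$ and $V_p$ otherwise. Apply Theorem 2.1. □

An *interpolation algorithm* takes $S\preceq S'$ with $\mathsf{ben}(S)<\mathsf{ben}(S')$. It returns a solution between them of benefit $\mathsf{ben}(S)+1$, whose point $(\mathsf{ben},\mathsf{cost})$ lies on or below the segment joining theirs.

**Corollary 2.2.** *Let $P$ be a set of integer targets containing $1$ and $B_{max}$. Let $0\le\mathsf{bnd}\le\mathsf{opt}$ be affine between consecutive members of $P$. An interpolation algorithm and a $(\gamma,\delta)$-augmentation against $\mathsf{bnd}|_P$ give competitive ratios $4\gamma\delta$ (deterministic) and $\rho(\gamma)\delta$ (randomized).*

*Proof.* Let $\mathcal C$ be the chain of Theorem 2.1 and $R$ its ratio. Let $\varphi$ be the lower convex hull of its points $(\mathsf{ben},\mathsf{cost})$, extended by $0$ to the left of $S_0$. Since $S_0$ costs $0$, the function $\varphi$ is convex and nondecreasing. Keep one solution at each hull vertex and interpolate repeatedly along each edge. The new chain meets every integer target $k$ at cost at most $\varphi(k)$.

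For $p\in P$ we have $\varphi(p)\le\mathsf{cost}(\pi(\mathcal C,p))$, so $E[\varphi]\le R\,\mathsf{bnd}$ on $P$. Between consecutive members of $P$ the left side is convex and the right side is affine, so the inequality holds there too. □

## 3 Applications to the median problems

After fixing the posets (Section 3.1), we show how to sort a chain into an ordering (Section 3.2) and how to augment (Section 3.3). We then compute the sets that serve as the benchmark (Section 3.4) and combine the pieces.

**3.1 Problem definitions** We are given a set $F$ of $n$ facilities and a nonempty set $C$ of clients in a metric $d$. Client $j$ has demand $w_j>0$. After clearing denominators, all distances and demands are integers. An assignment $a:C\to F$ costs $\sum_jw_jd(j,a(j))$. We write
$$c(T)=\sum_jw_jd(j,T),\qquad OPT_k=\min_{1\le|T|\le k}c(T).$$
Both problems ask for an ordering of $F$ and, for each $k$, an assignment to its first $k$ facilities. In the hierarchical problem, assignment $k-1$ must arise from assignment $k$ by moving all clients of the $k$th facility to one earlier facility.

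A *labelled solution* $(S,a,x)$ consists of a set $S\subseteq F$, an assignment $a:C\to S$, and labels $x_j\ge d(j,a(j))$. Its benefit is $n+1-|S|$ and its cost is $\sum_jw_jx_j$. We put $(S,a,x)\preceq(S',a',x')$ if
$$S'\subseteq S,\qquad x'\ge x,\qquad a'(j)=a(j)\text{ whenever }a(j)\in S'.$$
Adding a bottom element $\emptyset$ of benefit and cost $0$ gives the *incremental poset*.

The *hierarchical poset* differs in two ways. First, the order also requires that clients who share a facility under $a$ share one under $a'$. Second, we admit only labelled solutions in which every $h\in S$ has an *anchor*. This is a point $u\in F$ such that
$$d(j,u)\le x_j/2\quad\text{and}\quad d(h,u)\le x_j/2\qquad\text{for every client }j\text{ of }h.$$
An anchor can be found by trying each point of $F$.

**3.2 Sorting the facilities** A chain may skip most cardinalities. The next lemma fills them all in at once.

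**Lemma 3.1.** *Let $(S_i,a_i,x^i)$, $1\le i\le m$, be a chain of labelled solutions with $S_m=\{r\}$. In polynomial time one can compute an ordering of $F$, an assignment to each prefix, and a convex nonincreasing function $g$ on $\{1,\dots,n\}$ such that*

1. *the assignment to the first $k$ facilities costs at most $g(k)$;*
2. *$g(|S_i|)\le\mathsf{cost}(S_i,a_i,x^i)$ for every $i$.*

*If the chain lies in the hierarchical poset, the assignments are hierarchical.*

*Proof.* The *route* of client $j$ is the list $h_0,\dots,h_q=r$ of distinct facilities that it uses along the chain, in order. Let $y_s=\max_{s'\le s}d(j,h_{s'})$. For each $s<q$, the client charges $w_j(y_{s+1}-y_s)\ge0$ to $h_s$. Let $\Delta(h)$ be the total charge to $h$. For $Z\subseteq F$ containing $r$, define
$$\hat c(Z)=\sum_jw_jd(j,a_1(j))+\sum_{h\notin Z}\Delta(h).$$

Assign each client to the first member of $Z$ on its route. If this is $h_s$ for client $j$, then $h_0,\dots,h_{s-1}\notin Z$. By telescoping, $j$ contributes at least $w_jy_s\ge w_jd(j,h_s)$ to $\hat c(Z)$. So the assignment costs at most $\hat c(Z)$.

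When $Z=S_i$, the members of the route outside $Z$ are exactly those before $h_s=a_i(j)$. The contribution of $j$ is then exactly $w_jy_s$, and $y_s\le x^i_j$ because labels never decrease. So $\hat c(S_i)\le\mathsf{cost}(S_i,a_i,x^i)$.

Now put $r$ first and sort the other facilities by nonincreasing $\Delta$. Let $Z_k$ be the prefix of length $k$, and set $g(k)=\hat c(Z_k)$. This gives the first claim. The differences $g(k-1)-g(k)$ are the sorted charges, so $g$ is convex and nonincreasing. The second claim holds because $Z_k$ minimizes $\hat c$ among the sets of size $k$ that contain $r$.

In a hierarchical chain, the clients whose routes contain $h$ are all assigned to $h$ in the last solution where it is open, and they stay together from then on. Their routes therefore agree after $h$. Deleting $h\ne r$ from $Z$ thus moves all its clients to one facility and moves nobody else. □

**3.3 Augmentation algorithms** Let $\gamma=1$ for the incremental poset and $\gamma=2$ for the hierarchical poset.

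**Lemma 3.2.** *Given an element $\sigma$ of either poset and a nonempty $T\subseteq F$, one can compute in polynomial time a labelled solution $\sigma'\succeq\sigma$ in that poset, with at most $|T|$ facilities, such that $\mathsf{cost}(\sigma')\le\gamma\,\mathsf{cost}(\sigma)+2c(T)$.*

*Proof.* If $\sigma=\emptyset$, open $T$, assign each client to a nearest facility, and use the labels $2d(j,T)$. Each facility is its own anchor. Otherwise let $\sigma=(S,a,x)$. It suffices to find $S'$ and $a'$ for which the labels $x'_j=\gamma x_j+2d(j,T)$ are valid.

*Incremental case.* Form $S'$ by choosing, for each $v\in T$, one nearest member of $S$. Clients whose facility closes move to a nearest member of $S'$, and the others stay. If $v\in T$ is nearest to $j$, then
$$d(j,S')\le d(j,v)+d(v,S)\le2d(j,v)+d(j,a(j))\le x'_j.$$

*Hierarchical case.* For each $h\in S$, move its anchor to a nearest point of $T$. Among the facilities whose anchors arrive at the same $v\in T$, keep one nearest to $v$, and give it the clients of the others. Suppose the anchor of $a(j)$ moves from $u$ to $v$. Then
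$$d(u,v)\le d(u,j)+d(j,T)\le x_j/2+d(j,T).$$
Hence both $j$ and $a(j)$ lie within $x_j+d(j,T)=x'_j/2$ of $v$. So does $a'(j)$, which is at least as near to $v$ as $a(j)$ is. Thus $v$ is an anchor of $a'(j)$, and $d(j,a'(j))\le x'_j$. □

**3.4 Opening $k$ facilities on average** We first put a price $z$ on each facility, and then search for the right price.

**Lemma 3.3.** *For rational $z\ge0$, one can compute in polynomial time a nonempty $T_z\subseteq F$ such that*
$$c(T_z)+z|T_z|\le2\,OPT_k+zk\qquad\text{for all }k.\tag{3.1}$$

*Proof.* Take $T_0=F$. For $z>0$, let $f_t(T)=\sum_jw_j\min\{t,d(j,T)\}$, where $d(j,\emptyset)=\infty$. Start with $T=\emptyset$ and raise $t$ continuously from $0$. Whenever adding a facility would lower $f_t(T)$ by $z$, add it, handling one facility at a time. Let $\theta_j>0$ be the first time at which $d(j,T)\le t$. Stop when every client has reached this time, and let $T_z$ be the final set.

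The quantity $f_t(T)+z|T|$ is unchanged by additions, and otherwise grows at rate $\sum_{j:\theta_j>t}w_j$. Therefore
$$c(T_z)+z|T_z|=\sum_jw_j\theta_j.$$
The saving offered by a facility $o$ is continuous in $t$ and does not increase when $T$ grows. So at all times
$$\sum_lw_l\bigl(\min\{t,d(l,T)\}-d(l,o)\bigr)^+\le z.\tag{3.2}$$
There are at most $n$ additions, and the time of each is found by solving the piecewise linear equations that make (3.2) tight. The running time is thus polynomial.

Let $K$ be a nonempty cluster of an optimal $k$-median solution, with facility $o$. Put $W=\sum_{l\in K}w_l$ and $D=\sum_{l\in K}w_ld(l,o)$, and fix $j\in K$. At times $t<\theta_j$ we have $d(j,T)>t$. So every client $l$ has $d(l,T)>t-d(j,l)$, and those with $\theta_l\ge\theta_j$ have $d(l,T)>t$. Restrict (3.2) to $K$, drop the positive parts, and let $t$ rise to $\theta_j$. This gives
$$W\theta_j\le z+D+\sum_{l\in K:\ \theta_l<\theta_j}w_l\,d(j,l).$$
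Multiply by $w_j/W$ and sum over $j\in K$. Each unordered pair of distinct clients occurs at most once, so
$$\sum_{j\in K}w_j\theta_j\le z+D+\frac1W\sum_{\{j,l\}\subseteq K}w_jw_l\bigl(d(j,o)+d(l,o)\bigr)\le z+2D.$$
Summing over the at most $k$ clusters proves (3.1). □

**Lemma 3.4.** *For each $k\in\{1,\dots,n\}$, one can compute in polynomial time nonempty sets $T,T'\subseteq F$ and $\lambda\in[0,1]$ such that*
$$\lambda|T|+(1-\lambda)|T'|=k,\qquad\lambda c(T)+(1-\lambda)c(T')\le2\,OPT_k.$$

*Proof.* For $k=n$, take $T=T'=F$. Otherwise $|T_0|>k$, while (3.1) forces $|T_z|\le k$ at the price $z=2\,OPT_1+1$. Bisection finds prices $z<z'\le z+1/n^2$ such that $T=T_z$ and $T'=T_{z'}$ satisfy
$$\mu=|T|-k>0,\qquad\nu=k-|T'|\ge0.$$
By (3.1), $c(T)\le2\,OPT_k-z\mu$ and $c(T')\le2\,OPT_k+z'\nu$. Hence
$$\nu\,c(T)+\mu\,c(T')\le2(\mu+\nu)OPT_k+\mu\nu(z'-z).$$
The last term is less than $1$ and all the others are integers, so it can be dropped. Take $\lambda=\nu/(\mu+\nu)$. □

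**3.5 Putting the pieces together**

**Theorem 3.1.** *The incremental $k$-median problem has polynomial-time algorithms with competitive ratios $16$ (deterministic) and $4e$ (randomized). The hierarchical $k$-median problem has polynomial-time algorithms with competitive ratios $32$ (deterministic) and $16.57$ (randomized).*

*Proof.* Collect the sets given by Lemma 3.4 for $k=1,\dots,n$ into a pool. It has at most $2n$ members, and the case $k=1$ supplies a singleton. For each size $s$ in the pool, make $n+1-s$ a target, and let $L(n+1-s)$ be the least cost of a pool set of size $s$.

Lemma 3.2 is a $(\gamma,2)$-augmentation against $L$. By Theorem 2.1 we obtain, in polynomial time, a chain that ends in a single facility and is $R$-competitive against $L$. Here $R=8\gamma$ in the deterministic version and $R=2\rho(\gamma)$ in the randomized version. Discard any copies of $\emptyset$ and apply Lemma 3.1.

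For a pool set $T$, the first member of the chain with at most $|T|$ facilities has expected cost at most $R\,c(T)$. Since $g$ is nonincreasing, Lemma 3.1 gives $E[g(|T|)]\le R\,c(T)$. Now fix $k$ and take $T,T',\lambda$ from Lemma 3.4. They do not depend on the random shift. By convexity,
$$E[g(k)]\le\lambda E[g(|T|)]+(1-\lambda)E[g(|T'|)]\le R\bigl(\lambda c(T)+(1-\lambda)c(T')\bigr)\le2R\cdot OPT_k.$$
The $k$th assignment costs at most $g(k)$, so the competitive ratio is at most $2R$.

For $\gamma=1$, the ratio $2R$ is $16$ or $4e$. For $\gamma=2$, it is $32$ or $4\rho(2)$, and evaluating at $\beta=5$ shows that $4\rho(2)\le80/(3\ln5)<16.57$. □

## 4 Concluding Remarks

The last proof uses the pool only through Lemma 3.4. A pool of offline $\alpha$-approximate solutions, one for each $k$, gives ratio $R\alpha$ in the same way. This is $8\alpha$ or $2e\alpha$ for incremental medians, and $16\alpha$ or $8.29\alpha$ for hierarchical medians. These bounds imply the remaining $k$-median bounds of [14].

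The sorting step relies on the cost being a sum over clients. For a general poset, Corollary 2.2 still needs an interpolation algorithm. It would be interesting to find good facility weights directly from the metric, without first building a chain by doubling.
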